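# Derivability with a convex factor: a converse to the sensitivity theorem for weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sensitivity theorem for the set-valued gap function of a weak vector variational inequality assumes that the feasible set is Φ-derivable. We determine the compact subsets $K$ of a Banach space for which this assumption holds on $K\times L$, for every compact convex set $L$ and every linear map Φ. They are the derivable sets such that, at each point, every open convex cone missing the contingent cone also misses the set locally. The same condition is necessary and sufficient for the conclusion of the sensitivity theorem to hold on all these products. In $\mathbb R^n$, it can be tested with $n+1$ criteria. We also study Φ-derivability of all the products for a fixed number $m$ of criteria. At a nondegenerate $C^2$ boundary point with $q\ge1$ negative principal curvatures, it holds exactly when $m\le q+1$. If it holds at every point of a compact connected set of positive reach and $m\ge3$, then the set is $(m-2)$-connected.

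*Keywords:* Contingent derivative, Φ-contingent cone, Gap function, Weak vector variational inequality, Positive reach

*2020 MSC:* 49J53, 49K40, 90C29, 90C31.

## 1. Introduction

Vector variational inequalities go back to Giannessi [8]. Chen, Goh and Yang [5] described their solutions by set-valued gap functions. The sensitivity of these functions is usually measured by contingent derivatives, as in Tanino's work [18] on multiobjective optimization.

Li, Yan and Chen [10] differentiated the gap function under a coerciveness condition. Meng and Li [12] removed that condition for Minty inequalities by introducing the Φ-contingent cone, and this tool was developed in [11, 20]. Sun, Chai, Guo and Zeng [17] treated compact feasible sets in normed spaces and Hadamard directionally differentiable operators. They proved that the derivative of the gap function consists of weakly maximal elements of the derivative of the underlying set-valued map, provided that the feasible set is Φ-derivable. Derivability assumptions also underlie recent higher-order results such as [2]. In these works they serve as sufficient conditions.

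Two classes of compact sets are Φ-derivable for every linear Φ: convex sets and, by the curve selection lemma, semialgebraic sets. Feasible sets of games and other block problems are products, so one may expect a convex block to be harmless. We therefore ask: *for which compact sets $K$ does the theory of [17] apply to $K\times L$ for every compact convex set $L$?*

The answer is a first-order condition on $K$, derivability together with what we call conical exactness. We prove the following.

- In every Banach space, this condition is equivalent to Φ-derivability of all the products for all linear Φ. When it holds, the Φ-contingent cone is just the closed image of the ordinary contingent cone (Theorem 3.3).
- The condition is also equivalent to the *conclusion* of the sensitivity theorem on all the products (Theorem 4.2). That conclusion already fails for a circle times a suitable convex set, with three criteria and a constant operator.
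- In $\mathbb R^n$ with $m$ criteria, Φ-derivability of all the products is decided by the number of negative principal curvatures at a nondegenerate $C^2$ boundary point (Theorem 5.3). For connected sets of positive reach, it forces the homotopy groups to vanish up to degree $m-2$, and this range is sharp (Theorem 5.4).

For convex sets, the formula for tangent cones of linear images is classical [15, Theorem 6.43]. Conical exactness is a local relative of the pseudoconvexity of sets studied by Borwein [3]. Tangent directions that ordinary contingent cones do not record were studied, for a different purpose, by Cabrer and Mundici [4]. Building a counterexample as the convex hull of a convergent sequence is an idea familiar from nondifferentiable metric projections [9, 16]. Morse theory for sets of positive reach is due to Fu [7]. We know of no earlier converse to the sensitivity theorem of [17], or topological obstruction to Φ-derivability.

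Section 2 fixes the notation. Section 3 proves the characterization, and Section 4 applies it to the gap function. Section 5 deals with a fixed number of criteria.

## 2. Preliminaries

All spaces are real Banach spaces, and all linear maps are continuous. We write $\mathcal L(E,Y)$ for the space of linear maps from $E$ to $Y$, and $d(x,S)$ for the distance from $x$ to $S$. An ordering cone is a closed convex cone $C\subsetneq Y$ with nonempty interior. For $S\subseteq Y$, put
$$\operatorname{WMax}S=\{a\in S\mid (a+\operatorname{int}C)\cap S=\emptyset\}.$$

**Definition 2.1.** [1] Let $\bar x\in Q\subseteq E$. The contingent and adjacent cones of $Q$ at $\bar x$ are
$$T(Q,\bar x)=\Big\{v\ \Big|\ \liminf_{t\downarrow0}\frac{d(\bar x+tv,Q)}t=0\Big\},\qquad T^b(Q,\bar x)=\Big\{v\ \Big|\ \lim_{t\downarrow0}\frac{d(\bar x+tv,Q)}t=0\Big\}.$$
The set $Q$ is derivable at $\bar x$ if they coincide. The contingent derivative $DM(\hat x,\hat y)$ of a set-valued map $M$ is the map whose graph is $T(\operatorname{gph}M,(\hat x,\hat y))$.

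**Definition 2.2.** [12] Let $\Phi\in\mathcal L(E,Y)$. A vector $y$ belongs to $T_\Phi(Q,\bar x)$ if, for some sequence $t_k\downarrow0$, there are $x_k\in Q$ with
$$x_k\to\bar x,\qquad (\Phi x_k-\Phi\bar x)/t_k\to y.$$
It belongs to $T^b_\Phi(Q,\bar x)$ if such points exist for every sequence $t_k\downarrow0$. The set $Q$ is Φ-derivable at $\bar x$ if these two cones coincide.

A diagonal argument gives
$$T_\Phi(Q,\bar x)=\bigcap_U T(\Phi(Q\cap U),\Phi\bar x),\qquad T^b_\Phi(Q,\bar x)=\bigcap_U T^b(\Phi(Q\cap U),\Phi\bar x),\tag{2.1}$$
where $U$ runs over the neighborhoods of $\bar x$. In particular, both cones are closed, and $\Phi(T^b(Q,\bar x))\subseteq T^b_\Phi(Q,\bar x)$.

Let $Q\subseteq E$ be nonempty and compact, and let $F:E\to\mathcal L(E,Y)$ be continuous. The weak vector variational inequality (WVVI) asks for $\hat x\in Q$ such that $\langle F(\hat x),\hat x-z\rangle\notin\operatorname{int}C$ for all $z\in Q$. Put
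$$G(x)=\langle F(x),x-Q\rangle,\qquad W(x)=\operatorname{WMax}G(x),\qquad \Omega(\hat x,\hat y)=\{z\in Q\mid\langle F(\hat x),\hat x-z\rangle=\hat y\}.$$
The map $W$ is the gap function: $\hat x\in Q$ solves (WVVI) exactly when $0\in W(\hat x)$. We call $F$ Hadamard directionally differentiable at $\hat x$ if, for every $u\in E$, the quotient $(F(\hat x+tu')-F(\hat x))/t$ has a limit $d_HF(\hat x,u)$ as $t\downarrow0$ and $u'\to u$.

**Theorem 2.3.** [17, Theorems 3.2 and 4.2] *Let $F$ be Hadamard directionally differentiable at $\hat x$, let $\hat y\in G(\hat x)$, and let $u\in E$. Then*
$$DG(\hat x,\hat y)(u)=\langle F(\hat x),u\rangle+\bigcup_{z\in\Omega(\hat x,\hat y)}\Big(\langle d_HF(\hat x,u),\hat x-z\rangle-T_{F(\hat x)}(Q,z)\Big).\tag{2.2}$$
*If also $\hat y\in W(\hat x)$ and $Q$ is $F(\hat x)$-derivable at every point of $\Omega(\hat x,\hat y)$, then*
$$DW(\hat x,\hat y)(u)\subseteq\operatorname{WMax}DG(\hat x,\hat y)(u).\tag{2.3}$$

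From now on, $K$ is a nonempty compact subset of a Banach space $X$, and $\bar x\in K$.

**Definition 2.4.** The set $K$ is *$Y$-stable* at $\bar x$ if $K\times L$ is Φ-derivable at $(\bar x,\bar\ell)$ for every compact convex subset $L$ of a Banach space $Z$, every $\bar\ell\in L$ and every $\Phi\in\mathcal L(X\times Z,Y)$. For $Y=\mathbb R^m$, we say *$m$-stable*.

**Definition 2.5.** The set $K$ is *conically exact* at $\bar x$ if, for every open convex cone $P$ disjoint from $T(K,\bar x)$, there is a neighborhood $U$ of $\bar x$ with $K\cap U\cap(\bar x+P)=\emptyset$.

Equivalently, for every linear vector objective and every ordering cone, the first-order necessary condition at $\bar x$ is sufficient for local weak efficiency.

**Example 2.6.** (i) Suppose that $K\cap U$ is star-shaped about $\bar x$ for some neighborhood $U$. Then both cones in Definition 2.1 equal the closed cone generated by $(K\cap U)-\bar x$. So $K$ is derivable and conically exact at $\bar x$. This covers every point of a finite union of compact convex sets.

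(ii) Conical exactness does not require $K-\bar x$ to lie locally in its contingent cone. Let
$$\Gamma=\{x\in\mathbb R^3\mid x_1,x_3\ge0,\ x_2^2\le x_1x_3\}.$$
Let $K$ be the union of $\{x\in\Gamma\mid\|x\|\le1\}$ and the arc $\gamma(s)=(s,s^2,s^3/2)$, $0\le s\le1$. Then $T(K,0)=T^b(K,0)=\Gamma$, although $\gamma(s)\notin\Gamma$ for $s>0$. If an open convex cone $P$ misses Γ, some functional $(a,b,c)$ is negative on $P$ and nonnegative on Γ. Either $a>0$, or $a=b=0$ and $c\ge0$. In both cases the functional is nonnegative on $\gamma(s)$ for small $s$. Hence $K$ is conically exact at $0$.

## 3. Differential Properties of Products with a Convex Set

We begin by constructing a convex set that detects the failure of conical exactness. Translate so that $\bar x=0$, and put
$$T=T(K,0),\qquad \delta(v)=\liminf_{t\downarrow0}\frac{d(tv,K)}t.$$
The function δ is positively homogeneous and 1-Lipschitz, and its zero set is $T$. In infinite dimensions it can be much smaller than $d(\cdot,T)$. The first lemma handles this by an iteration of Ekeland type.

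**Lemma 3.1.** *Suppose that $K$ is not conically exact at $0$. Then there are an open convex cone $P$ and a number $\kappa\in(0,1]$ such that $0\notin P$, $0\in\operatorname{cl}(K\cap P)$, and*
$$\delta(x)\ge2\mu(x)\quad(x\in P),\qquad\text{where }\mu(x)=\kappa\,d(x,X\setminus P).\tag{3.1}$$

*Proof.* If $d(v,T)\le4\delta(v)$ for all $v$, take a cone $P$ that violates Definition 2.5, and take $\kappa=1/8$.

Otherwise, choose $v_0$ with $d(v_0,T)>4\delta(v_0)$. As long as possible, choose $v_{j+1}$ with
$$\|v_{j+1}-v_j\|<2\delta(v_j),\qquad\delta(v_{j+1})<\delta(v_j)/2.$$
All these points lie within $4\delta(v_0)$ of $v_0$, so none belongs to $T$. If the process continued forever, it would converge to a point of $T$ within the same distance, which is impossible. It therefore stops at a point $v$ with $r=\delta(v)>0$. Then $\delta\ge r/2$ on the open ball $V$ with center $v$ and radius $2r$.

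Let $P=\bigcup_{s>0}sV$. This is an open convex cone, and $0\notin P$ because $\delta(0)=0$. Since $\delta(v)<2r$, the set $K$ meets $tV$ for arbitrarily small $t>0$. Finally, for $x\in sV$ we have $\delta(x)\ge sr/2$ and
$$d(x,X\setminus P)\le\|x\|\le s(\|v\|+2r).$$
So (3.1) holds with $\kappa=r/(4\|v\|+8r)$. □

**Lemma 3.2.** *Suppose that $K$ is not conically exact at $0$, and let $w=(0,1)\in X\times\mathbb R$. There are a point $x_0\in X$ and a compact convex set $L\subseteq X\times\mathbb R_+$ containing $0$ with the following property. If*
$$\Phi(z,\ell)=\ell-(z,0),\qquad S=\Phi(K\times L),\qquad D=\{(x,h)\mid\|x-hx_0\|\le h/2\},\tag{3.2}$$
*then $w\in T_\Phi(K\times L,(0,0))$ and $w\notin T^b(S+D,0)$.*

*Proof.* Take $P$ and μ from Lemma 3.1. The function μ is continuous and positively homogeneous, and $\mu(x)\le\|x\|$. It is superadditive on $P\cup\{0\}$, since $P+P\subseteq P$ and radii add when balls are added.

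*Step 1: choice of points and heights.* Choose $x_0\in P$ with $\mu(x_0)\ge1$, and set $\varepsilon_0=1$. Suppose that $x_j\in P$ and $\varepsilon_j>0$ have been chosen for $j<k$. Choose $x_k\in K\cap P$ with $\|x_k\|\le\varepsilon_{k-1}/k$. Since $\delta(x_k)>0$, we have $\theta x_k\notin K$ for small $\theta>0$. Replacing $x_k$ by the first nonzero point of $K$ on its ray, we may assume that
$$\theta x_k\notin K\qquad(0<\theta<1).\tag{3.3}$$

Let $\Gamma_k$ be the convex cone generated by $x_0,\dots,x_k$. It is closed and finite-dimensional, and $\Gamma_k\setminus\{0\}\subseteq P$. There is $r_k\in(0,\|x_k\|]$ such that
$$d(x,K)\ge\mu(x)\qquad(x\in\Gamma_k,\ \|x\|\le r_k).\tag{3.4}$$
Indeed, otherwise there would be $t_i\downarrow0$ and unit vectors $v_i\in\Gamma_k$ with $v_i\to v\in P$ and $d(t_iv_i,K)<t_i\mu(v_i)$. This would give $\delta(v)\le\mu(v)$, contrary to (3.1) and $\mu(v)>0$.

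Put
$$M_k=\max_{j<k}\frac{\|x_j\|}{\varepsilon_j},\qquad \rho_k=\min\Big\{d(\theta x_k,K)\ \Big|\ \frac{r_k}{2\|x_k\|}\le\theta\le\frac34\Big\}.$$
By (3.3), $\rho_k>0$. Choose $\varepsilon_k>0$ so small that
$$\varepsilon_k\le\mu(x_k),\qquad M_k\varepsilon_k\le r_k/2,\qquad(M_k+1)\varepsilon_k\le\rho_k.$$
This completes the induction. Notice that
$$\varepsilon_j\le\|x_j\|\le\frac{\varepsilon_k}{k+1}\qquad(j>k).\tag{3.5}$$

*Step 2: a distance estimate.* Let $k\ge1$ and $\theta_0,\dots,\theta_k\ge0$, and put
$$x=\sum_{j=0}^k\theta_jx_j,\qquad h=\sum_{j=0}^k\theta_j\varepsilon_j.\tag{3.6}$$
We claim that
$$h\le\tfrac34\varepsilon_k\quad\Longrightarrow\quad d(x,K)\ge h.\tag{3.7}$$
If $\|x\|\le r_k$, then (3.4) gives $d(x,K)\ge\mu(x)\ge\sum_j\theta_j\mu(x_j)\ge h$.

Suppose that $\|x\|>r_k$. We have $\theta_k\le3/4$ and $\|x-\theta_kx_k\|\le M_kh\le M_k\varepsilon_k\le r_k/2$. Hence $\theta_k\|x_k\|\ge r_k/2$, and
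$$d(x,K)\ge\rho_k-M_k\varepsilon_k\ge\varepsilon_k\ge h.$$

*Step 3: the convex set.* Define
$$L=\Big\{\sum_{j\ge1}\theta_j(x_j,\varepsilon_j)\ \Big|\ \theta_j\ge0,\ \sum_{j\ge1}\theta_j\le1\Big\}.$$
This set is convex, and it is compact because $(x_j,\varepsilon_j)\to0$. The points $(x_k,(x_k,\varepsilon_k))\in K\times L$ tend to zero, and Φ maps them to $\varepsilon_kw$. Thus $w\in T_\Phi(K\times L,(0,0))$.

Suppose that $w\in T^b(S+D,0)$. For each $k$, we can then choose $z\in K$, a point of $L$ with coefficients $\theta_j$, and $(x',\theta_0)\in D$, all depending on $k$, such that
$$\sum_{j\ge1}\theta_j(x_j,\varepsilon_j)+(x',\theta_0)-(z,0)=\tfrac12\varepsilon_kw+o(\varepsilon_k).$$
By (3.5), the terms with $j>k$ contribute $o(\varepsilon_k)$. Define $x$ and $h$ by (3.6). Since $\|x'-\theta_0x_0\|\le\theta_0/2\le h/2$, we obtain
$$h=\tfrac12\varepsilon_k+o(\varepsilon_k),\qquad\|x-z\|\le\tfrac12h+o(\varepsilon_k).$$
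For large $k$, this contradicts (3.7). □

We can now answer the question of the introduction.

**Theorem 3.3.** *Let $K$ be a compact subset of a Banach space $X$, and let $\bar x\in K$. The following statements are equivalent.*

(a) *$K$ is derivable and conically exact at $\bar x$.*

(b) *For all Banach spaces $Y,Z$, every compact convex set $L\subseteq Z$, every $\bar\ell\in L$ and every $\Phi\in\mathcal L(X\times Z,Y)$,*
$$T_\Phi(K\times L,(\bar x,\bar\ell))=T^b_\Phi(K\times L,(\bar x,\bar\ell))=\operatorname{cl}\Phi\big(T(K,\bar x)\times T(L,\bar\ell)\big).$$

(c) *$K$ is $Y$-stable at $\bar x$ for every Banach space $Y$.*

(d) *$K$ is $(X\times\mathbb R)$-stable at $\bar x$.*

*Proof.* We may assume that $\bar x=0$ and $\bar\ell=0$.

(a)⇒(b). Write $\Phi(z,\ell)=Az+B\ell$. Put $T_L=T(L,0)=\operatorname{cl}(\mathbb R_+L)$ and $\Sigma=\operatorname{cl}(AT+BT_L)$. Both factors are derivable, so $T\times T_L=T^b(K\times L,(0,0))$. Hence $\Sigma\subseteq T^b_\Phi\subseteq T_\Phi$.

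Suppose that $w\in T_\Phi\setminus\Sigma$. Since Σ is a closed cone, there is an open convex cone $V$ that contains $w$ and misses Σ. The set
$$P=A^{-1}(V-BT_L)$$
is an open convex cone disjoint from $T$. Choose $(z_k,\ell_k)\in K\times L$ tending to zero and $t_k\downarrow0$ with $(Az_k+B\ell_k)/t_k\to w$. For large $k$, we have $Az_k+B\ell_k\in V$. Since $\ell_k\in T_L$, it follows that $z_k\in P$. This contradicts conical exactness.

The implications (b)⇒(c)⇒(d) are immediate.

(d)⇒(a). Taking $L=\{0\}$ and the embedding $z\mapsto(z,0)$ shows that $K$ is derivable. If $K$ were not conically exact, Lemma 3.2 would give a vector of $T_\Phi(K\times L,(0,0))$ outside $T^b(S+D,0)$. But
$$T^b_\Phi(K\times L,(0,0))\subseteq T^b(S,0)\subseteq T^b(S+D,0),$$
which contradicts (d). □

**Corollary 3.4.** *Let $Q=K\times L$, where $L$ is compact and convex and $K$ is derivable and conically exact at every point. If $F$ is Hadamard directionally differentiable at $\hat x$ and $\hat y\in G(\hat x)$, then*
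$$DG(\hat x,\hat y)(u)=\langle F(\hat x),u\rangle+\bigcup_{z\in\Omega(\hat x,\hat y)}\Big(\langle d_HF(\hat x,u),\hat x-z\rangle-\operatorname{cl}\langle F(\hat x),T(Q,z)\rangle\Big).$$

*Proof.* Since $L$ is derivable, $T(Q,z)$ is the product of the contingent cones of the factors. Substitute Theorem 3.3(b) in (2.2). □

**Remark 3.5.** Up to the closure, this is the formula of [10, Theorem 3.1] and [17, Corollary 3.4], without coerciveness or finite dimensionality. The Φ-contingent cone was introduced because that formula can fail without coerciveness. Theorem 3.3 shows that Φ-derivability survives all convex factors and linear maps only when the Φ-contingent cone reduces to the closed image of the ordinary one.

## 4. Sensitivity Properties of Weak Vector Variational Inequalities

The failure of an assumption need not imply the failure of the conclusion. The next lemma supplies this step by enlarging the convex factor.

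**Lemma 4.1.** *Let $D\subseteq X\times\mathbb R$ be a closed convex cone with nonempty interior such that, for some $M>0$, $\|x\|\le Mh$ for all $(x,h)\in D$. Order $X\times\mathbb R$ by $C=-D$. Let $S\subseteq X\times\mathbb R_+$ be compact with $0\in S$, and suppose that*
$$w\in T(S,0)\setminus T^b(S+D,0).$$
*Then there is a compact convex set $L'\subseteq D$ containing $0$ such that $S'=S+L'$ satisfies*
$$0\in\operatorname{WMax}S',\qquad T(\operatorname{WMax}S',0)\not\subseteq\operatorname{WMax}T(S',0).$$

*Proof.* The set $S+D$ is closed. Choose $c>0$ and $t_k\downarrow0$ with $d(t_kw,S+D)\ge ct_k$. Fix $e\in\operatorname{int}D$ and $s^*>0$ with $w+s^*e\in D$, and put
$$s_k=\min\{s\ge0\mid t_k(w+se)\in S+D\},\qquad y_k=t_k(w+s_ke).$$
Then $c/\|e\|\le s_k\le s^*$, so we may assume that $s_k\to s>0$. The minimality of $s_k$ shows that $y_k$ is not in the open set $S+\operatorname{int}D$.

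Write $y_k=p_k+d_k$ with $p_k\in S$ and $d_k\in D$. The last coordinate of $d_k$ is at most that of $y_k$, so $d_k\to0$. Let $L'$ be the closed convex hull of $\{0,d_1,d_2,\dots\}$. It is compact and contained in $D$.

We have $y_k\in S'$ and $S'+\operatorname{int}D\subseteq S+\operatorname{int}D$. Hence $y_k\in\operatorname{WMax}S'$. Also $0\in\operatorname{WMax}S'$, because the last coordinate is nonnegative on $S'$ and negative on $\operatorname{int}C$. Thus $w+se\in T(\operatorname{WMax}S',0)$.

On the other hand, $w\in T(S',0)$ and $w-(w+se)\in\operatorname{int}C$. So $w+se$ is not weakly maximal in $T(S',0)$. □

**Theorem 4.2.** *For a nonempty compact subset $K$ of a Banach space $X$, the following statements are equivalent.*

(a) *$K$ is derivable and conically exact at every point.*

(b) *Inclusion (2.3) holds for every feasible set $Q=K\times L$ with $L$ compact and convex, every ordered Banach space $(Y,C)$, every continuous $F$ that is Hadamard directionally differentiable at $\hat x$, every $\hat y\in W(\hat x)$ and every $u$.*

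(c) *Statement (b) holds in the special case where $L\subseteq Y=X\times\mathbb R$, the cone $C$ is pointed, $F$ is constant, $\hat x$ solves (WVVI), $\hat y=0$ and $u=0$.*

*If $X=\mathbb R^n$, one may further restrict (c) to $C=\mathbb R^{n+1}_+$.*

*Proof.* Theorems 3.3 and 2.3 give (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (a) fails at a point, which we translate to $0$.

If $K$ is not conically exact at $0$, take $L,\Phi,S,D,w$ from Lemma 3.2.

If $K$ is not derivable at $0$, choose $v\in T(K,0)\setminus T^b(K,0)$. Use (3.2) with $L=\{0\}$ and $x_0=0$, and put $w=(-v,0)$. Then $w\in T(S,0)$. If $tw$ were within $o(t)$ of $(x-z,h)$, with $z\in K$ and $(x,h)\in D$, then $h$ and $x$ would be $o(t)$. This would give $d(tv,K)=o(t)$. Hence $w\notin T^b(S+D,0)$.

In both cases, Lemma 4.1 provides $L'$ and $S'$. Set
$$Q=K\times(L+L'),\qquad F\equiv-\Phi,\qquad\hat x=0.$$
Then $G(x)=-\Phi x+S'$ and $W(x)=-\Phi x+\operatorname{WMax}S'$. In particular, $\hat x$ solves (WVVI). For every $u$,
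$$DG(\hat x,0)(u)=-\Phi u+T(S',0),\qquad DW(\hat x,0)(u)=-\Phi u+T(\operatorname{WMax}S',0).$$
Thus (2.3) fails in every direction.

If $X=\mathbb R^n$, replace $D$, before applying Lemma 4.1, by a simplicial subcone with nonempty interior. The assumptions of the lemma remain valid. A linear change of the objective space then turns $C$ into $\mathbb R^{n+1}_+$. □

**Example 4.3.** Let $K$ be the unit circle in $\mathbb R^2$, and let $\bar x\in K$. The open half-plane $P=\{v\mid\langle\bar x,v\rangle<0\}$ misses the tangent line, but $K\setminus\{\bar x\}\subseteq\bar x+P$. So there are a compact convex set $L\subseteq\mathbb R^3$ and a constant operator for which (2.3) fails at a solution of (WVVI) on $K\times L$, with $C=\mathbb R^3_+$. Each of $K$ and $L$ separately satisfies the derivability assumption of Theorem 2.3 for every operator.

## 5. The Role of the Number of Criteria

In this section, $X=\mathbb R^n$ has the Euclidean norm. An $m$-stable set is $m'$-stable for $m'\le m$. By Theorem 3.3, $(n+1)$-stability implies $m$-stability for every $m$. We now examine smaller values of $m$.

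**Lemma 5.1.** *Let $K$ be $m$-stable at $\bar x$. Let $U$ be a closed neighborhood of $\bar x$, let $M$ be a compact convex set, let $\bar p\in M$, and let Ψ be linear. Suppose that $(\bar x,\bar p)$ is the only point of $(K\cap U)\times M$ with image $\Psi(\bar x,\bar p)$. Then $\Psi((K\cap U)\times M)$ is $m$-stable at $\Psi(\bar x,\bar p)$.*

*Proof.* By compactness, a sequence in $(K\cap U)\times M$ tends to $(\bar x,\bar p)$ exactly when its image tends to $\Psi(\bar x,\bar p)$. Hence, for any convex factor $L$, the two Φ-cones of $\Psi((K\cap U)\times M)\times L$ equal the two $\Phi\circ(\Psi\times\mathrm{id})$-cones of $K\times(M\times L)$ at the corresponding point. The latter cones coincide by assumption. □

**Lemma 5.2.** *Suppose that, near $0$, the set $K$ is the epigraph of a function*
$$f(\xi)=\tfrac12\langle H\xi,\xi\rangle+o(\|\xi\|^2),\qquad\xi\in\mathbb R^{n-1},$$
*where $H$ is symmetric and nonsingular with $q\ge1$ negative eigenvalues. Then $K$ is not $(q+2)$-stable at $0$.*

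*Proof.* Choose linear coordinates $\xi=(y,\eta)\in\mathbb R^q\times\mathbb R^{n-1-q}$ in which the quadratic part is $-\|y\|^2+\|\eta\|^2$. For a small closed neighborhood $U$ of $0$, every $(y,\eta,s)\in K\cap U$ satisfies
$$s\ge-\tfrac32\|y\|^2+\tfrac12\|\eta\|^2.$$
Put $\Psi(y,\eta,s)=(y,s)$ and $K'=\Psi(K\cap U)\subseteq\mathbb R^{q+1}$. The inequality shows that $0$ has a unique preimage in $K\cap U$, and that $T(K',0)\subseteq\{s\ge0\}$.

However, $(y,f(y,0))\in K'$ and $f(y,0)<0$ for small $y\ne0$. Thus $K'$ is not conically exact at $0$. By Theorem 3.3, it is not $(q+2)$-stable there. Apply Lemma 5.1 with $M=\{0\}$. □

**Theorem 5.3.** *Suppose that, near $0$, the set $K$ is the epigraph of a $C^2$ function $f$ on $\mathbb R^{n-1}$ with $f(0)=0$ and $\nabla f(0)=0$. Assume that $\nabla^2f(0)$ is nonsingular and has exactly $q$ negative eigenvalues. If $q=0$, then $K$ is $m$-stable at $0$ for every $m$. If $q\ge1$, then $K$ is $m$-stable at $0$ if and only if $m\le q+1$.*

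*Proof.* If $q=0$, then $K$ is convex near $0$, and Theorem 3.3 applies. Let $q\ge1$. By Lemma 5.2, it remains to prove stability for $m=q+1$. Let $0\in L$, write $\Phi(z,\ell)=Az+B\ell\in\mathbb R^m$, and put $N=\ker A$.

*Case 1: there is $e\in N$ with $\tau e\in\operatorname{int}K$ for all small $\tau>0$.* For every neighborhood $U$ of $0$, the set $A(K\cap U)$ is then a neighborhood of $0$ in the range $R$ of $A$. By (2.1), $R+\mathbb R_+BL\subseteq T^b_\Phi$. Every difference quotient in Definition 2.2 belongs to $R+\mathbb R_+BL$. So both Φ-cones equal the closure of this set.

*Case 2: there is no such $e$.* Then $N\subseteq\mathbb R^{n-1}\times\{0\}$, and $\nabla^2f(0)$ is positive semidefinite on $N$. Consequently $\dim N\le n-1-q$, so $A$ is onto $\mathbb R^m$. In suitable coordinates on $\mathbb R^m$,
$$A(\xi,s)=(A'\xi,s),$$
where $A':\mathbb R^{n-1}\to\mathbb R^{m-1}$ has a linear right inverse $J$. The half-space $\Pi=\mathbb R^{m-1}\times\mathbb R_+=A(T^b(K,0))$ is contained in $T^b_\Phi$. If $T_\Phi\subseteq\Pi$, the proof is complete.

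Otherwise, there are $((\xi_k,s_k),\ell_k)\in K\times L$ tending to zero and $t_k\downarrow0$ such that
$$\Phi((\xi_k,s_k),\ell_k)=(a_k,b_k),\qquad a_k=O(t_k),\qquad b_k/t_k\to b<0.$$
Put $z_k=(\xi_k-Ja_k,\ s_k-b_k)$. Then $z_k\to0$ and $\Phi(z_k,\ell_k)=0$. Since $f$ is $C^1$ and $\nabla f(0)=0$,
$$f(\xi_k-Ja_k)\le s_k+o(t_k)<s_k-b_k$$
for large $k$. Thus $z_k\in\operatorname{int}K$. As $A$ is open, Φ maps every relative neighborhood of $(0,0)$ in $K\times L$ onto a neighborhood of $0$. By (2.1), $T^b_\Phi=\mathbb R^m$. □

Recall that a compact set has positive reach, or is prox-regular, if every point sufficiently close to it has a unique nearest point in it. For such sets the local obstruction becomes a topological one.

**Theorem 5.4.** *Let $m\ge3$, and let $K\subseteq\mathbb R^n$ be compact, connected and of positive reach. If $K$ is $m$-stable at every point, then $\pi_j(K)=0$ for $1\le j\le m-2$. The conclusion cannot be extended to $j=m-1$.*

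*Proof.* Take $r>0$ smaller than the reach, and put
$$O=\{x\mid d(x,K)<r\},\qquad\varphi=\tfrac12d(\cdot,K)^2.$$
We use the following facts from [6, Theorem 4.8]. The nearest point map $p:O\to K$ is Lipschitz, and $\nabla\varphi(x)=x-p(x)$ on $O$. Moreover, $p(p(x)+\tau(x-p(x)))=p(x)$ whenever $\tau\ge0$ and $\tau\,d(x,K)<r$. In particular, $O$ deformation retracts onto $K$.

*Step 1: critical points.* The Lipschitz map $\nabla\varphi$ is differentiable almost everywhere and maps null sets to null sets. By the area formula, it also maps the set where its derivative is singular to a null set. We can therefore choose $v$ with $0<\|v\|<r/4$ such that $\nabla\varphi$ has an invertible derivative $H_x$ at every solution $x\in O$ of $\nabla\varphi(x)=v$. These solutions are isolated and lie in the compact set $\{d(\cdot,K)=\|v\|\}$, so they are finite in number.

At such a solution, $H_x$ is symmetric and
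$$\varphi(x+\zeta)=\varphi(x)+\langle v,\zeta\rangle+\tfrac12\langle H_x\zeta,\zeta\rangle+o(\|\zeta\|^2).\tag{5.1}$$
Since $\nabla\varphi(x+\tau v)=(1+\tau)v$ for small $|\tau|$, we have $H_xv=v$. Hence $v^\perp$ is invariant under $H_x$ and contains all its negative eigenspaces. Let $q$ be the number of negative eigenvalues.

*Step 2: the indices.* Let $M$ be the closed ball of radius $\|v\|$ about $0$, so that
$$K+M=\{\varphi\le\|v\|^2/2\}.$$
The decomposition $x=p(x)+v$ in this sum is unique. By Lemma 5.1, $K+M$ is $m$-stable at $x$.

By (5.1) and the implicit function theorem, $K+M-x$ is locally the epigraph, in the direction $-v$, of a function on $v^\perp$ of the form
$$f(\xi)=\frac{\langle H_x\xi,\xi\rangle}{2\|v\|}+o(\|\xi\|^2).$$
Lemma 5.2 now gives $q=0$ or $q\ge m-1$.

*Step 3: a Morse function.* Choose a smooth nondecreasing function β on $[0,r^2/2)$ that vanishes on $[0,r^2/8]$ and tends to infinity at $r^2/2$. Put
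$$\psi=\varphi-\langle v,\cdot\rangle+\beta\circ\varphi\qquad\text{on }O.$$
This $C^1$ function has compact sublevel sets. Its gradient is $(1+\beta'(\varphi))\nabla\varphi-v$, which is nonzero where $d(\cdot,K)\ge r/2$. So its critical points are exactly those found in Step 1.

At a critical point $x$, let $\psi_2$ be the second-order Taylor polynomial of ψ. At $x+\zeta$ we have
$$\psi-\psi_2=o(\|\zeta\|^2),\qquad\nabla(\psi-\psi_2)=o(\|\zeta\|),\qquad\|\nabla\psi_2\|\ge c\|\zeta\|$$
for some $c>0$. Let χ be a smooth cutoff that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Near $x$, replace ψ by
$$\psi_2+(1-\chi(\zeta/\rho))(\psi-\psi_2).$$
The estimates above show that this creates no critical points when $\rho>0$ is small.

The resulting function is smooth near its critical points. Approximate it in the fine $C^1$ topology, leaving it unchanged near those points. We obtain a smooth Morse function on $O$ with compact sublevel sets and the same critical points and indices.

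By [13, Theorem 3.5], $O$ has the homotopy type of a CW complex with one $q$-cell for each critical point of index $q$. This complex is connected and has no cells of dimensions $1,\dots,m-2$. Its $(m-2)$-skeleton is therefore a single point, and cellular approximation gives the assertion.

*Step 4: sharpness.* Consider the shell $\{x\in\mathbb R^m\mid1\le\|x\|\le2\}$. It is connected and has positive reach. It is locally convex except on the inner sphere, where $q=m-1$. By Theorems 3.3 and 5.3, it is $m$-stable at every point. Its homotopy group $\pi_{m-1}$ is $\mathbb Z$. □

For $n\ge2$, the shell in $\mathbb R^n$ is $n$-stable at every point but is not $(n+1)$-stable on its inner sphere. So the dimension $n+1$ in Theorem 3.3(d) is optimal.

Finally, we consider $n+1$ criteria and the larger class of Clarke regular sets. These are the closed sets for which every limiting normal at a point $x$ belongs to the polar of $T(K,x)$ [15, Chapter 6].

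**Theorem 5.5.** *Let $K\subseteq\mathbb R^n$ be nonempty, compact, connected and Clarke regular. Then the statements of Theorem 4.2 hold if and only if $K$ is convex.*

*Proof.* Convex sets satisfy Theorem 4.2(a). Conversely, assume that statement. Apply conical exactness to open half-spaces. It follows that every nonzero normal $v$ at $x$ supports $K$ locally, that is, $\langle v,z-x\rangle\le0$ for all $z\in K$ near $x$.

Fix $\bar x\in K$, and let $E$ be the span of the convex cone $T(K,\bar x)$. Applying local support to both signs of a basis of $E^\perp$ shows that $K\subseteq\bar x+E$ near $\bar x$. We work in this affine space, where the Clarke tangent cone at $\bar x$ has nonempty interior. By Rockafellar's theorem [14], either $\bar x$ is an interior point, or $K$ is locally the epigraph of a Lipschitz function $f$ on an open convex set.

In the second case, every point of the graph is a boundary point and so has a nonzero limiting normal. Local support shows that, near every point of its domain, $f$ has an affine minorant agreeing with it at that point.

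This forces $f$ to be convex. Otherwise, on some segment, the difference between $f$ and its chord has a positive maximum. At the first point where this maximum is attained, the local affine minorant of the difference must be constant. The maximum is then attained at earlier points as well, a contradiction.

Thus $K$ is locally convex. By the Tietze–Nakajima theorem [19], a closed, connected, locally convex subset of $\mathbb R^n$ is convex. □

**Remark 5.6.** Regularity cannot be omitted from Theorem 5.4 or Theorem 5.5. By Example 2.6(i) and Theorem 3.3, every compact polyhedron is $m$-stable for all $m$, whatever its homotopy type.

**Remark 5.7.** Theorems 5.3 and 5.4 concern the derivability assumption for a prescribed $m$. We have proved its equivalence with inclusion (2.3) only in the setting of Theorem 4.2, which in $\mathbb R^n$ allows $n+1$ criteria. The convex factor is essential to all our necessity results: the circle alone is Φ-derivable for every linear Φ.
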